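# THE RESIDUAL OF THE REMOTEST-SET RELAXATION METHOD FOR A FIXED NUMBER OF SETS AND IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest distance from the $n$-th iterate to the given sets when each step projects onto the remotest set. For $m$ intersecting closed convex sets in Hilbert space, the optimal worst-case exponent of decay is below $1/2$ as soon as $m\ge3$. It exceeds $1/4$ for every $m$ and tends to $1/4$. In dimension $d$ the order $n^{-1/2}$ is restored, but the best constant is exponential in $d$, already for four polyhedra.

---

Consider closed convex subsets $A_i$ $(i\in I)$ of a real Hilbert space with nonempty intersection $R$. Put $\rho(x)=\max_i\operatorname{dist}(x,A_i)$, assuming the maximum is attained. Let $x_{n+1}$ be the projection of $x_n$ onto a set $A_{i_n}$ at distance $\rho_n=\rho(x_n)$ from it, and put $r=\operatorname{dist}(x_0,R)$. This is the control of Theorem 2 in Bregman's note ⁽¹⁾. That theorem rests on the relation $\rho_n\to0$, and we ask how far this relation can be made quantitative.

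The argument of ⁽¹⁾ gives $\sum\rho_n^2\le r^2$, so the *best* of the first $n$ residuals is at most $rn^{-1/2}$. For the *last* residual, Zamani and Glineur ⁽²⁾ found the sharp order $n^{-1/2}$ for two sets. They also found the sharp order $n^{-1/4}$ for Polyak's subgradient method, which contains our process. The size of their extremal example grows with $n$, so it does not settle the case of a fixed number of sets or a fixed dimension. For the subgradient method with constant step, the effect of dimension is determined in ⁽³⁾. The effect of the number of sets on a different quantity, the distance to the intersection of subspaces, is asked about in ⁽⁴⁾.

Let $\alpha_m$ be the supremum of the $\alpha$ such that $\rho_n\le C(m,\alpha)\,rn^{-\alpha}$ for all systems of $m$ sets and all $x_0$. Thus $\alpha_2=1/2$. We prove

$$\frac38\le\alpha_3\le0.494,\qquad \frac14+\frac1{4(m-1)}\le\alpha_m\le\frac14+C\sqrt{\frac{\ln m}{m}}\quad(m\ge3).$$

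We also show that in $E^d$ the best constant in $\rho_n\le C_d\,rn^{-1/2}$ lies between $(2-o(1))^d$ and $2^{36d}$. The examples are polyhedral, depend on $n$, and involve no ties. They carry over to the entropy distance of ⁽¹⁾. The exact values of $\alpha_m$ for $m\ge3$ remain open.

**Lemma 1.** *For every point $w$,*

$$(x_t-x_{t+1},\,x_t-w)\ge\rho_t\bigl(\rho_t-\operatorname{dist}(w,A_{i_t})\bigr),\tag{1}$$

$$|x_{t+1}-w|^2\le|x_t-w|^2-\rho_t\bigl(\rho_t-2\rho(w)\bigr).\tag{2}$$

**Proof.** Let $w'$ be the projection of $w$ onto $A_{i_t}$. Then $(x_t-x_{t+1},x_{t+1}-w')\ge0$, and (1) follows by the Cauchy–Schwarz inequality. Expanding the square gives (2). ∎

**Theorem 1.** *For $m\ge2$ sets and $n\ge1$,*

$$\rho_n\le3r\,(n+2)^{-\alpha},\qquad\alpha=\frac{m}{4(m-1)}.$$

**Proof.** We use a moving reference point, a device of Zamani and Glineur ⁽²⁾. The gain comes from the repetition of indices. Put $\tau_s=n+2-s$, $w_0=1$, $w_s=w_{s-1}/(1-\alpha/\tau_s)$ and $a_s=w_s\rho_s$. Let $z$ be the point of $R$ nearest to $x_0$, and define $y_0=x_0-z$, $y_{t+1}=y_t-w_t(x_t-x_{t+1})$. For $t\le n$,

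$$y_t=x_t-z+\sum_{s=1}^t(w_s-w_{s-1})(x_t-x_s).$$

Take unit vectors $e_1,\dots,e_m$ with pairwise products $-1/(m-1)$. Since $x_s\in A_{i_{s-1}}$ for $s\ge1$,

$$\operatorname{dist}(x_s,A_{i_t})\le\tfrac{m-1}{m}\bigl(1-(e_{i_{s-1}},e_{i_t})\bigr)\rho_s .$$

Hence, by (1),

$$|y_{t+1}|^2\le|y_t|^2-a_t^2+\frac{a_t}2\sum_{s=1}^t\frac{a_s}{\tau_s}\bigl(1-(e_{i_{s-1}},e_{i_t})\bigr).$$

Put $U_s=\sum_{t=s}^na_t$, $V_s=\sum_{t=s}^na_te_{i_t}$ and $W_s=U_s^2+|V_s|^2$. Summation over $t$ gives

$$\sum_{t=0}^na_t^2\le r^2+\frac12\sum_{s=1}^nS_s,\qquad S_s=\frac{a_s}{\tau_s}\bigl(U_s-(e_{i_{s-1}},V_s)\bigr).\tag{3}$$

We have the identity

$$\tau_sS_s=(a_s+a_{s-1})U_s-(a_s-a_{s-1})(e_{i_{s-1}},V_s)+a_{s-1}^2-\tfrac12(W_{s-1}-W_s).$$

Its first two terms together are at most

$$\sqrt{2(a_s^2+a_{s-1}^2)W_s}\le(\tau_s-1)(a_s^2+a_{s-1}^2)+\frac{W_s}{2(\tau_s-1)}.$$

Therefore

$$S_s\le\Bigl(1-\frac1{\tau_s}\Bigr)a_s^2+a_{s-1}^2+\frac{W_s}{2\tau_{s+1}}-\frac{W_{s-1}}{2\tau_s}.$$

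Since $\tau_n=2$, $\tau_{n+1}=1$ and $W_n=2a_n^2$, we get $\sum S_s\le2\sum a_t^2-a_n^2/2$. Now (3) yields $a_n\le2r$. It remains to note that $w_n\ge((n+2)/2)^\alpha$ and $2^{1+\alpha}<3$. ∎

**Theorem 2.** *In $E^d$, for any index set, $\rho_n\le2^{36d}\rho_s$ whenever $s\le n$. Consequently $\rho_n\le2^{36d}r/\sqrt{n+1}$.*

**Proof.** The function $\rho$ is convex and 1-Lipschitz, so $\rho_{t+1}\le2\rho_t$. Suppose that $\rho_n>4^{18d}\rho_s$; then $\rho_s>0$. For $0\le j<18d$, let $z_j$ be the last of $x_s,\dots,x_n$ with residual at most $4^j\rho_s$. Put $r_j=\rho(z_j)$ and $v_j=z_j-x_n\ne0$.

Then $r_j>4^j\rho_s/2$, so $r_i/r_j\le2\cdot4^{i-j}\le1/2$ for $i<j$. All residuals from $z_j$ to $x_n$ are at least $r_j$. By (2), along this part of the sequence the distance to any $w$ with $\rho(w)\le r_j/2$ does not increase.

For $i<j$, convexity permits the choice $w=z_j+\frac{r_j}{2(r_j-r_i)}(z_i-z_j)$. The inequality $|x_n-w|\le|z_j-w|$ becomes

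$$(v_i,v_j)\le\frac{r_i}{r_j}|v_j|^2.$$

The choice $w=z_i$, starting from $z_{i+1}$, gives $|z_j-z_i|\le|z_{i+1}-z_i|$. Hence $|v_j|\le2|v_i|+|v_{i+1}|$.

Normalize the longer vector of each pair $v_{2i},v_{2i+1}$. This produces $9d$ unit vectors $u_i$ with $(u_i,u_j)\le24\cdot16^{-|i-j|}$ for $i\ne j$. For nonnegative coefficients it follows that $|\sum c_iu_i|^2\le4.2\sum c_i^2$. Separating signs gives the constant $8.4$ for arbitrary coefficients. So the Gram matrix has trace $9d$, rank at most $d$, and norm at most $8.4$, which is impossible.

The second assertion follows from $\sum\rho_t^2\le r^2$, a consequence of (2). ∎

We turn to lower bounds. The sequence will run many times round a polygon while drifting in an orthogonal direction. The drift displaces the faces not in use, until one of them sends the sequence to a larger polygon. Prescribing a self-similar trajectory first and fitting the data to it afterwards is familiar from lower bounds for matching pursuit ⁽⁵⁾.

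Call $1,\dots,m$ **colours**. A **figure** in a Euclidean space $F$ is a closed polygon $p_0=0,p_1,\dots,p_\nu=p_0$ which is either a segment traversed twice $(\nu=2)$ or an acute triangle $(\nu=3)$. Its vertices have distinct colours. The vertex $p_0$ is the **base**, and one vertex, possibly the base, is the **exit**.

Put $e_a=p_{a-1}-p_a$. The **copy** $(z,s)$, with base $z\in F$ and size $s\in\mathbb R$, has vertices $z+sp_a$ and half-spaces

$$(e_a,\,y-z-sp_a)\le0\qquad(1\le a\le\nu),\tag{4}$$

each with the colour of $p_a$. The centroid $\bar p$ satisfies $(e_a,\bar p-p_a)>0$. Thus passing to the copy $(z+\delta\bar p,s-\delta)$ lowers each left side of (4) by a positive constant times $\delta$.

Fix $g>1$, numbers $\mu,\theta\in(0,1)$, figures $\Pi_i$ and points $z_i\in F$ $(i\ge0)$. **Junction $i$** consists of the old copy $(z_i,\mu g^i)$ of $\Pi_i$, the new copy $(z_{i+1},g^{i+1})$ of $\Pi_{i+1}$, and a finite set of coloured **marks** that includes their vertices. Let $P$ be the exit of the old copy and $Q$ the base of the new one. The **link** is the half-space $(P-Q,y-Q)\le0$, with the colour of $Q$.

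We assume that, for some $q$, the figures have period $q$ and junction $i+q$ is a translate of junction $i$ dilated by $g^q$. We impose five conditions.

(I). The vertex following $P$ is at distance $|P-Q|$ from $P$, and its colour differs from that of $Q$.

(II). The link and each half-space of the two copies contain in their interior all marks of their colour, other than the vertex through which they are drawn.

(III). For each vertex $y$ of the two copies, and each colour other than that of the following vertex, some mark of that colour is strictly nearer to $y$ than the following vertex is. The case of $y=P$ with the colour of $Q$ is exempt.

(IV). Each figure $\Pi_l$ has a copy of size $s_{il}>0$ whose half-spaces contain the marks of their colours at junction $i$. These copies are chosen with the same periodicity.

(V). There is an even summable sequence $(\gamma_h)_{h\in\mathbb Z}$ with $\gamma_0=1-\mu$ and $\min_\omega\sum\gamma_h\cos h\omega>0$, for which the sequence defined by

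$$\sigma_0=\mu,\qquad\sigma_{j+1}-\sigma_j=\gamma_j\theta^{-j}\quad(j\in\mathbb Z)$$

is bounded and satisfies $\limsup_{j\to+\infty}\sigma_j<0$ and

$$g^l\sigma_{l-i}<s_{il}\qquad(l\ne i,i+1).\tag{5}$$

**Theorem 3.** *Under (I)–(V) there are $c,C>0$ with the following property. For all $k\ge2$ and $n\ge Ck^2(g/\theta)^{2k}$ there exist $m$ intersecting polyhedra in dimension at most $k+C$, and a point $x_0\notin R$, such that the remotest set is unique at each of the first $n$ steps and*

$$\rho_n\ge c\,g^k\,r/\sqrt n .$$

**Proof.** All constants depend only on the data in (I)–(V). Let $M$ be a large constant times $\sqrt n$, and put $\varepsilon=k(g/\theta)^k/M$. By increasing $C$ we can make $\varepsilon$ as small as required. Write $G_{il}=g^{\max(i,l)}$.

Choose $N\ge1$ with $\sup_{j\ge N}\sigma_j<0$. Add a junction numbered $-N$, having only a mark of each colour at the origin, and put $s_{-N,l}=0$. Let $\mathcal J=\{-N,0,1,\dots,k-1\}$.

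The marks of junction $i$ have norm $O(g^i)$. The two sides of (5) differ by at least $cG_{il}$, also for $i=-N$. For large $|i-l|$ this follows from the assumptions on $\sigma$, and periodicity leaves finitely many other cases.

Now reduce the copies in (IV) as described after (4). For $i\in\mathcal J$ and $1\le l\le k$ with $l\ne i,i+1$, we obtain points $z_{il}=O(G_{il})$ such that

$$(e_a,\,y-z_{il}-g^l\sigma_{l-i}p_a)\le-cG_{il}.\tag{6}$$

Here $e_a,p_a$ belong to $\Pi_l$, and $y$ is any mark of junction $i$ with the colour of $p_a$. For $i=l-1,l$ put $z_{il}=z_l$. Since $\sigma_1=1$ and $\sigma_0=\mu$, condition (II) gives (6) in these cases too, except at the vertex through which the half-space is drawn.

*The drift.* By (V), a space of dimension $k+N$ orthogonal to $F$ contains vectors $\xi_l$ $(-N<l\le k)$ with $(\xi_l,\xi_j)=\gamma_{l-j}$, and their biorthogonal vectors are uniformly bounded. Define

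$$Y_0=0,\qquad Y_{l-1}-Y_l=M\theta^l\xi_l .$$

The biorthogonal vectors provide $b_i$ with

$$(b_i,Y_j-Y_{j'})=\delta_{ij}-\delta_{ij'},\qquad|b_i|=O\bigl(1/(M\theta^k)\bigr)=O\bigl(\varepsilon/(kg^k)\bigr).$$

We construct stages $l=1,\dots,k$. Stage $l$ starts from a point

$$Q_l=z_l+Y_{l-1}+O(\varepsilon g^l),\tag{7}$$

with $Q_1=z_1$.

*One stage.* Fix $l$ and put

$$u=\frac{\xi_l}{|\xi_l|},\qquad H=\frac{|Y_{l-1}-Y_l|}{1-\mu},\qquad Bx=\sum_{i\in\mathcal J}(b_i,x)(z_{il}-z_l).$$

Then $g^l/H=O(\varepsilon)$, $\|B\|=O(\varepsilon)$ and $Bu=0$. For $i\in\mathcal J$,

$$B(Y_i-Y_{l-1})=z_{il}-z_l,\qquad(u,Y_i-Y_{l-1})=H(\sigma_{l-i}-1).\tag{8}$$

The vectors $\tilde p_a=g^l(p_a-B^*p_a)$ are orthogonal to $u$. Put

$$\kappa_a=(\tilde p_a-\tilde p_{a-1},\tilde p_a)=-g^{2l}\bigl((e_a,p_a)+O(\varepsilon)\bigr),$$

$$H_\nu=H,\qquad H_{a-1}=H_a+\kappa_a/H_a,\qquad\lambda=H/H_0 .$$

Since $\sum\kappa_a=\frac12\sum|\tilde p_a-\tilde p_{a-1}|^2$, the number $1-\lambda$ is positive and of exact order $g^{2l}/H^2$. Define

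$$o=Q_l-H_0u,\qquad y_a=o+H_au+\tilde p_a\ \ (0\le a\le\nu),\qquad y_{b+\nu}=o+\lambda(y_b-o).$$

The recursion for $H_a$ says exactly that $(y_{a-1}-y_a,y_a-o)=0$. Give the colour of $p_a$ to the half-space

$$\psi_{la}(x):=g^{-l}(y_{a-1}-y_a,\,x-y_a)\le0 .$$

For every $b\equiv a\pmod\nu$, the point $y_b$ lies on its boundary. For $b\ge1$ it is the projection of $y_{b-1}$ onto this half-space.

Let $T$ be the least integer with $\lambda^T\le\mu$; it has exact order $H^2/g^{2l}$. The stage ends at $P_l=y_{T\nu+a^*}$, where $p_{a^*}$ is the exit and $0\le a^*<\nu$. For $0\le a\le\nu$,

$$y_a=Q_l+g^lp_a+O(\varepsilon g^l),\qquad y_{T\nu+a}=Q_l+Y_l-Y_{l-1}+\mu g^lp_a+O(\varepsilon g^l).\tag{9}$$

For $y\in F$ and $i\in\mathcal J$, formulas (7)–(9) give

$$\psi_{la}(y+Y_i)=(e_a,\,y-z_{il}-g^l\sigma_{l-i}p_a)+O(\varepsilon g^l).\tag{10}$$

*Passing to the next stage.* For $l<k$, take $P,Q$ from junction $l$ and put

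$$v=\frac{P-Q}{|P-Q|}-C_1\sum_{i\in\mathcal J,\ i\ne l}G_{il}\,b_i .$$

Here $C_1$ is fixed so that $|y-Q|\le(C_1-1)G_{il}$ for all marks $y$ of every junction $i$. The subtracted vector has norm $O(\varepsilon)$.

Obtain $Q_{l+1}$ by moving from $P_l$ in the direction $-v$ through the distance

$$|P_l-y_{T\nu+a^*+1}|+\varepsilon g^l/T .$$

By (I) and (9), the error in (7) increases by $O(\varepsilon g^l)$. These increments form a geometric sum, so (7) holds uniformly in $l$.

Give the colour of $Q$ to the half-space $(v,x-Q_{l+1})\le0$. At $x=y+Y_i$ its left side equals

$$\frac{(P-Q,y-Q)}{|P-Q|}-C_1G_{il}(1-\delta_{il})+O(\varepsilon g^l).\tag{11}$$

Let $A_j$ be the intersection of all the constructed half-spaces of colour $j$.

*Membership.* At junction $i\in\mathcal J$, represent the vertices of the new copy by the points $y_a$ of stage $i+1$. If $i\ge1$, represent those of the old copy by the points $y_{T\nu+a}$ of stage $i$. In both cases $0\le a\le\nu$. Represent every other mark $y$ by $y+Y_i$. Each representative of $y$ is then within $O(\varepsilon g^i)$ of $y+Y_i$.

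For small $\varepsilon$, relations (6), (10), (11) and (II) show that each representative lies in every half-space of its colour. In the exceptional cases of (II) it lies exactly on the boundary, by construction. In particular, $Y_{-N}$ belongs to all the sets.

In a stage $l<k$, the points $y_{a+j\nu}$ $(0\le j\le T)$ lie on a segment between two representatives of the same colour. They therefore belong to the set of that colour. Hence each step from $Q_1$ to $Q_k$ is a projection onto the corresponding set.

*The control.* In a stage $l<k$, fix $0\le a<\nu$ and a set $A$ whose colour is not that of $p_{a+1}$. The quantity

$$\varphi_j=\operatorname{dist}(y_{a+j\nu},A)-|y_{a+j\nu}-y_{a+1+j\nu}|$$

is a convex function of $\lambda^j$. By (III), $\varphi_0\le-cg^l$. Outside the exempt case we also have $\varphi_T<0$, so all $\varphi_j$ are negative.

In the exempt case $\varphi_T=\varepsilon g^l/T$. For $j<T$ we have $(\lambda^j-\lambda^T)/(1-\lambda^T)\ge\mu/T$, and so

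$$\varphi_j\le(\varepsilon-c\mu)g^l/T<0 .$$

Thus every prescribed step, including $P_l\to Q_{l+1}$, goes to the unique remotest set.

The first stage has at least $cM^2\ge n$ steps. Take for $x_0$ the point $n$ steps before $Q_k$. By (2), $r\le|Q_1-Y_{-N}|=O(\sqrt n)$. The half-space $\psi_{k1}\le0$ gives $\rho(Q_k)\ge cg^k$. ∎

With the largest admissible $k$, Theorem 3 gives examples in dimension $O(\ln n)$ for which

$$\rho_n\ge r\,n^{-\beta-o(1)},\qquad\beta=\frac{\ln(1/\theta)}{2\ln(g/\theta)}<\frac12 .\tag{12}$$

**Remark.** The examples persist for the functions $D(x,y)=f(x)-f(y)-(\nabla f(y),x-y)$ of ⁽¹⁾. Suppose that the strictly convex function $f$, defined in the dimension of the example, is $C^2$ near an interior point $a$ of its domain and has positive definite Hessian there. Choose coordinates in which this Hessian is the identity, and translate the example so that the common point nearest to $x_0$ is $0$.

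As $\eta\to0$, the functions $2\eta^{-2}D(a+\eta x,a+\eta y)$ tend to $|x-y|^2$ uniformly on bounded sets. They are convex in $x$, so the corresponding projections and minimal values converge. There are no ties, so for small $\eta$ the $D$-remotest control for the sets $a+\eta A_i$, started at $x_0'=a+\eta x_0$, makes the same first $n$ choices. Its iterates satisfy

$$\frac{\max_i\min_{x\in a+\eta A_i}D(x,x_n')}{D(a,x_0')}\longrightarrow\frac{\rho_n^2}{r^2}.$$

This applies in particular to $f(x)=\sum x_j\ln x_j$.

**Theorem 4.** *The following bounds hold for suitable intersecting polyhedra and $x_0\notin R$, depending on $n$, with no ties in the first $n$ steps.*

1. *For three sets and all large $n$: $\rho_n\ge rn^{-0.494}$, in dimension $O(\ln n)$.*
2. *For four sets in $E^d$, any $g\in(1,2)$, $d\ge d_0(g)$ and $n\ge n_0(g,d)$: $\rho_n\ge c(g)\,g^d\,r/\sqrt n$, where $c(g)>0$.*
3. *For $m\ge3$ sets and $n\ge n_0(m)$: $\rho_n\ge rn^{-1/4-C\sqrt{(\ln m)/m}}$, in dimension $O_m(\ln n)$, where $C$ is absolute.*

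**Proof.** We give three examples satisfying (I)–(V). Junction $i$ is described up to translation, with $\mu g^i$ as the unit of length. The old copy then has size $1$, and the new copy has size $L=g/\mu$.

**1.** Let $F=E^2$ and $L=(1+\sqrt{99})/10$. Subscripts denote colours. For even $i$, the old triangle, in order of traversal, is

$$P_1=(0,0),\qquad P_2=(10,0),\qquad P_3=(6,10),$$

with base $P_2$ and exit $P_1$. The new triangle, in order of traversal, is

$$Q_1=(1,-1),\qquad Q_3=(1,\sqrt{99}),\qquad Q_2=(1+10L,\,6L-1),$$

with base $Q_3$ and exit $Q_1$. Add the mark $W_2=(11,-1)$. For odd $i$, interchange the two coordinates and also the colours $2$ and $3$. Up to translation and dilation, this operation takes each triangle to the other, so the period is $2$.

Condition (I) holds because $|P_1-Q_3|=|P_1-P_2|=10$. The half-spaces are:

| Colour | Old copy | New copy | Link |
|---|---|---|---|
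| 1 | $6x+10y\le0$ | $10x+6y\le4$ | |
| 2 | $x\ge10$ | $10x-4y\ge14+76L$ | |
| 3 | $10y-4x\ge76$ | $y\ge\sqrt{99}$ | $x+\sqrt{99}\,y\ge100$ |

Substitution verifies (II); note that $14+76L<98$. Starting from the exit, the edge lengths increase in the proportion $10:\sqrt{116}:\sqrt{136}$. So the preceding vertex serves in (III) everywhere except at $P_1$, which is exempt, and at $Q_1$, where $|Q_1-W_2|=10<10L$. The two copies themselves serve in (IV), giving $s_{il}\ge\mu g^i$.

Take

$$\gamma_0=1-\mu,\qquad\gamma_{\pm1}=-\gamma_0/3,\qquad\gamma_h=0\ \ (|h|>1),\qquad\theta=\gamma_0/4.\tag{13}$$

Then $\sum\gamma_h\cos h\omega\ge\gamma_0/3$. Also $\sigma_j=-1/3$ for $j\ge2$, and $\sigma_j=\sigma_{-1}<1$ for $j\le-1$. Hence (V) holds whenever $\mu g>1$.

With $\mu=0.98$ we get $\theta=1/200$ and $g=\mu L>1.073$. Formula (12) gives $\beta<0.494$.

**2.** Let $F=E^q$, $q\ge2$, with orthonormal basis $u_l$ indexed modulo $q$. Use $2q$ colours $l^\pm$. The figure $\Pi_l$ is the segment with base and exit $0$, of colour $l^+$, and second vertex $-u_l$, of colour $l^-$.

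Given $1<L<2$, choose $\phi\in(0,\pi/2)$ and $b$ with $L/2<\cos\phi<b<1$. Write $u=u_i$ and $w=u_{i+1}$. The vertices at junction $i$ are

$$P=0,\qquad P'=-u,\qquad Q=-u\sin\phi+w\cos\phi,\qquad Q'=Q-Lw .$$

Add the following marks:

- $Q\pm u$ and $Q'\pm u$, of colours $i^\pm$;
- $P'+bw$, of colour $(i+1)^+$;
- $P-bw$ and $P'-bw$, of colour $(i+1)^-$;
- $y\pm bu_l$, of colours $l^\pm$, for each vertex $y$ and each $l\not\equiv i,i+1$.

Conditions (I) and (III) follow from $|Q|=1$ and $b<1<L$. Condition (II) follows from

$$0<\sin\phi<1,\qquad b>\cos\phi,\qquad b+\cos\phi>L,\qquad\sin\phi+b\cos\phi>1 .$$

In (IV) we have

$$s_{il}\ge\mu g^i\quad(l\equiv i,i+1),\qquad s_{il}=2b\mu g^i\quad\text{otherwise}.\tag{14}$$

Now let $q=2$ and $1<g<2$. Choose $\mu<1$ with $\mu g>1$ and $g/\mu<2$, and use (13). Theorem 3 with $k=d-\lceil C\rceil$ proves assertion 2.

**3.** We keep these junctions and change the drift. Let $J$ be a large integer and put

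$$\eta=1/J,\qquad\delta=\eta^2,\qquad\kappa=2-26\eta,\qquad t=\tfrac14-\eta,\qquad a=\kappa t/2,$$

$$g=e^{a\delta},\qquad\theta=e^{-(1/2-a)\delta},\qquad f_h=\frac{(J-|h|)_+}{J^2},\qquad\tau_h=t\delta e^{-\delta|h|/2}.$$

Define

$$\gamma_h=\kappa\bigl(f_h-(f*\tau)_h\bigr)+\eta\,\mathbf 1_{\{h=0\}}.$$

The sequence $f$ has sum $1$ and nonnegative Fourier transform, and $\sum\tau_h\le t(4+\delta)<1$. Hence $\sum\gamma_h\cos h\omega\ge\eta$ and $\eta\le\gamma_0\le3\eta$.

Take $\mu=1-\gamma_0$, $\phi=\pi/6$, $b=1-\eta$ and $q=\lceil(\ln J)/(a\delta)\rceil+1$. For large $J$ these choices are admissible, and

$$2b\mu\ge2-8\eta,\qquad g^{1-q}\le\eta .$$

We have $e^{-\eta/2}\tau_h\le(f*\tau)_h\le e^{\eta/2}\tau_h$, and $\tau_h\theta^{-h}=t\delta g^{-h}$ for $h\ge0$. So $\sigma$ is bounded. For $j\ge2$,

$$\sigma_j\le1+\frac\kappa2e^{\eta/2}-2a\delta e^{-\eta/2}\sum_{h=1}^{j-1}g^{-h}\le2-12\eta-2(1-\eta)(1-g^{1-j})\le2g^{-j}-9\eta .$$

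For $j\le-1$,

$$\sigma_j=\mu-\sum_{h=1}^{|j|}\gamma_h\theta^h\le1+\frac\kappa2=2-13\eta .$$

Thus $g^j\sigma_j<2b\mu$ for all $j\ne0,1$, and $\limsup_{j\to+\infty}\sigma_j<0$.

If in addition $j\equiv0$ or $1\pmod q$, there are two cases. Either $j\ge q$ and $\sigma_j<0$, or $j\le1-q$ and $g^j\sigma_j\le2\eta<\mu$. By (14), condition (V) holds.

In (12) we obtain $\beta=\frac12-a<\frac14+5/J$, using $2q=O(J^2\ln J)$ sets. For large $m$, take $J$ of order $\sqrt{m/\ln m}$ with $2q\le m$, and let the remaining sets be the whole space. The finitely many other $m\ge3$ are covered by assertion 1 after increasing $C$. ∎

## REFERENCES

¹ L. M. Bregman, *A relaxation method for finding a common point of convex sets and its application to optimization problems*, Dokl. Akad. Nauk SSSR, **171** (1966).

² M. Zamani, F. Glineur, *Exact convergence rate of the subgradient method by using Polyak step size*, arXiv:2407.15195 (2024).

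³ G. Beretta, T. Cesari, R. Colomboni, A. Paudice, *A minimax analysis of the last iterate of the subgradient method in finite dimension*, arXiv:2607.15980 (2026).

⁴ P. A. Borodin, E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, arXiv:1911.06176 (2019), Problem 2.

⁵ J. M. Klusowski, J. W. Siegel, *Sharp convergence rates for matching pursuit*, arXiv:2307.07679 (2023).
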